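# THE BEST CONSTANTS IN $L_1$ BOUNDS FOR KERNEL AND OTHER LINEAR DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We find the exact asymptotic minimax $L_1$ risk of linear estimators for two classes of densities on $[0,1]$. It is $(3B/(\pi n))^{1/3}$ when the total variation is at most a fixed $B>0$. For nonincreasing densities bounded by a fixed $B>1$, the same formula holds with $B$ replaced by an explicit function that grows like $\log B$. On both classes a nonlinear combination of two kernel estimators does strictly better. On the first class, no estimator can gain more than 40% asymptotically. We also find the asymptotically best bounded nonnegative kernels for the standard kernel estimator, together with bounds that hold for every $n$ and are within 1.6% of the limiting constants.

*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Bounded variation, monotone density, linear minimax risk, exact constant, triangular kernel.

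## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]$, and let $V(f)$ be the total variation of $f$ on $[0,1]$. Throughout, $\mathcal F$ is either the class $V_B$ of densities with $V(f)\le B$, where $B>0$, or the class $M_B$ of nonincreasing densities bounded by $B$, where $B>1$. Put

$$r(f_n,\mathcal F)=\sup_{f\in\mathcal F}E\int_0^1|f_n-f|,\qquad R_n(\mathcal F)=\inf_{f_n}r(f_n,\mathcal F).$$

Estimators need not be densities, and $B$ is fixed in all limits as $n\to\infty$.

Datta (1992) bounded $r(f_n,\mathcal F)$ for the standard kernel estimator by explicit multiples of $(B/n)^{1/3}$ on $M_B$ and of $((2B+1)/n)^{1/3}$ on $V_B$. He used these bounds to compare one-sided with symmetric kernels. He also deduced from a lower bound of Devroye (1987) that, for $B\ge5$, kernel estimators are minimax on $V_B$ up to a constant factor. On $M_B$, Birgé (1987b) obtained $1.89(S/n)^{1/3}+0.20(S/n)^{2/3}$, with $S=\log(1+B)$, for a histogram with unequal bins. This is about ten times the lower bound in Birgé (1987a). Later $L_1$ bounds under shape constraints, such as those of Baraud, Halconruy and Maillard (2022), are again optimal up to constant factors. Lower bounds for kernel estimators at a fixed density were given by Devroye and Penrod (1984) and Devroye (1988).

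We ask how far such bounds can be lowered. Call an estimator *linear* if

$$f_n(x)=\frac1n\sum_{i=1}^nk(x,X_i),\tag{1.1}$$

where $k$ is a nonrandom integrable function on $[0,1]^2$ that may depend on $n$ and $\mathcal F$. With nonrandom tuning, this covers signed kernels, variable bandwidths, boundary corrections, histograms and orthogonal series. Let $R_n^L(\mathcal F)$ be the infimum of $r(f_n,\mathcal F)$ over linear estimators. Define $C(V_B)=B$ and

$$C(M_B)=\Lambda(B)=\min_{-1/(B-1)<\tau<1}\int_0^B\frac{y\,dy}{(1-\tau+\tau y)^2}.\tag{1.2}$$

Our main result, proved in Section 3, is

$$\lim_{n\to\infty}n^{1/3}R_n^L(\mathcal F)=\Big(\frac3\pi\Big)^{1/3}C(\mathcal F)^{1/3},\qquad \Big(\frac3\pi\Big)^{1/3}=0.9847\ldots.\tag{1.3}$$

Under squared $L_2$ loss, linear estimators miss the minimax rate on variation balls [Donoho and Johnstone (1998)]. Under $L_1$ loss they attain the rate, but we show in Section 4 that they miss the constant:

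$$\limsup n^{1/3}R_n(\mathcal F)\le0.92\,C(\mathcal F)^{1/3},\qquad \liminf n^{1/3}R_n(V_B)\ge0.591\,B^{1/3}.$$

We do not determine the best constant among all estimators.

Section 2 treats the standard kernel estimator. On $M_B$, a scalene triangle turns out to be asymptotically better than every bounded nonnegative kernel that is symmetric or one-sided.

We write $\kappa=(2/\pi)^{1/2}$ and note that every $f\in\mathcal F$ is bounded by $B+1$.

## 2. Bounds for the standard kernel estimator

A kernel is a bounded probability density $K$ with a finite first moment. Set

$$k_-=\int_{-\infty}^0|u|K(u)\,du,\quad k_+=\int_0^\infty uK(u)\,du,\quad k_1=k_-+k_+,\quad k_2=\int K^2.$$

The standard estimator is $\hat f_n(x)=(nh)^{-1}\sum_iK((x-X_i)/h)$. Extend $f$ by zero outside $[0,1]$. Treating $u>0$ and $u<0$ separately gives

$$\int_0^1\!\!\int K(u)|f(x-uh)-f(x)|\,du\,dx\le hA(f),\qquad A(f)=k_1V(f)+k_+f(0)+k_-f(1).\tag{2.1}$$

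The supremum of $A(f)$ over the class is

$$A(M_B)=B(k_-+2k_+),\qquad A(V_B)=(B+1)k_1+B\max(k_-,k_+).\tag{2.2}$$

For the upper bounds, use $V(f)=f(0)-f(1)$ on $M_B$, and $f(0)+f(1)-2\inf f\le B$ and $\inf f\le1$ on $V_B$. Both values are approached by step densities with $\int f^{1/2}\to1$. On $M_B$, take $f=B$ on $[0,\varepsilon]$, $f=0$ on $[1-\varepsilon,1]$, and $f$ constant in between. On $V_B$, take $1-B\varepsilon$ plus $B$ times the indicator of an interval of length $\varepsilon$ at the appropriate end.

Our first lemma replaces the Cauchy–Schwarz inequality in the usual bound on the variation term. Part of its proof is the evaluation of an explicit series at finitely many points.

**LEMMA 1.** *Let $S_k$ be a sum of $k$ independent uniform $[0,1]$ variables, and let $N$ be an independent Poisson$(\lambda)$ variable. Then $\rho(\lambda)=E|S_N-\lambda/2|\le(2\lambda)^{1/2}/3$ for all $\lambda\ge0$.*

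PROOF. We have $\rho(\lambda)=2E(\lambda/2-S_N)_+$. The inclusion–exclusion formula for the law of $S_k$ gives

$$\rho(\lambda)=2e^{-\lambda}\sum_{0\le j<\lambda/2}\frac{(-1)^j}{j!}\sum_{l\ge0}\frac{\lambda^{j+l}(\lambda/2-j)^{j+l+1}}{l!\,(j+l+1)!}.\tag{2.3}$$

We must show that $\rho(\lambda)/\sqrt\lambda\le\sqrt2/3=0.4714\ldots$.

*The range $\lambda\le0.7$.* Since $(l+1)!\ge2^l$, (2.3) gives $\rho(\lambda)/\sqrt\lambda\le\sqrt\lambda\exp(-\lambda+\lambda^2/4)$. This bound is nondecreasing and is less than $0.47$ at $0.7$.

*The range $0.7\le\lambda\le8$.* The functions

$$G(\lambda)=\frac{e^\lambda\rho(\lambda)}{\lambda}=1+2\sum_{k\ge1}\frac{\lambda^{k-1}}{k!}E(\lambda/2-S_k)_+,\qquad H(\lambda)=\frac{\sqrt2\,e^\lambda}{3\sqrt\lambda}$$

are convex, and we need $G\le H$. We have $0<H'<H$ and $H''/H=1-1/\lambda+3/(4\lambda^2)\le c$, with $c=1.11$ on $[0.7,1]$ and $c=0.89$ on $[1,8]$.

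Consider an interval of length $d$. At each endpoint, the tangent to $H$ at the midpoint is at least $(1-cd^2e^{d/2}/8)H$. If $G$ is below this tangent at both endpoints, then $G\le H$ on the interval. It therefore suffices that $\rho(\lambda)/\sqrt\lambda$ be at most

- $0.4707$ on a grid of step $0.1$ in $[0.7,1]$;
- $0.4690$ on a grid of step $0.2$ in $[1,1.6]$;
- $0.4611$ on a grid of step $0.4$ in $[1.6,8]$.

Formula (2.3) gives the following values, with error less than $10^{-4}$.

| $\lambda$ | $\rho/\sqrt\lambda$ | $\lambda$ | $\rho/\sqrt\lambda$ | $\lambda$ | $\rho/\sqrt\lambda$ | $\lambda$ | $\rho/\sqrt\lambda$ |
|---|---|---|---|---|---|---|---|
| 0.7 | .4685 | 1.6 | .4577 | 4.0 | .4602 | 6.4 | .4603 |
| 0.8 | .4697 | 2.0 | .4584 | 4.4 | .4602 | 6.8 | .4604 |
| 0.9 | .4693 | 2.4 | .4605 | 4.8 | .4602 | 7.2 | .4604 |
| 1.0 | .4678 | 2.8 | .4603 | 5.2 | .4603 | 7.6 | .4604 |
| 1.2 | .4639 | 3.2 | .4600 | 5.6 | .4603 | 8.0 | .4604 |
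| 1.4 | .4601 | 3.6 | .4600 | 6.0 | .4603 | | |

*The range $\lambda\ge8$.* The characteristic function of $S_N-\lambda/2$ is $e^{-\lambda a-i\lambda b}$, where $a(t)=1-(\sin t)/t$ and $b(t)=t/2-(1-\cos t)/t$. The identity $E|Y|=(2/\pi)\int_0^\infty(1-E\cos tY)t^{-2}dt$ gives

$$\rho(\lambda)=\Big(\frac{2\lambda}{3\pi}\Big)^{1/2}+\frac2\pi(J_2-J_1),$$

where

$$J_1=\int_0^\infty\frac{e^{-\lambda a}-e^{-\lambda t^2/6}}{t^2}dt,\qquad J_2=\int_0^\infty\frac{e^{-\lambda a}(1-\cos\lambda b)}{t^2}dt.$$

By Taylor's inequalities,

$$J_1\ge\lambda\int_0^\infty e^{-\lambda t^2/6}\Big(\frac{t^2}{120}-\frac{t^4}{5040}\Big)dt\ge\frac{0.052}{\sqrt\lambda}.$$

Also $0\le b\le t^3/24$, $a\ge t^2/\pi^2$ on $[0,\pi]$, and $a\ge0.84$ beyond $\pi$. Hence

$$J_2\le\frac{\lambda^2}{1152}\int_0^\infty t^4e^{-\lambda t^2/\pi^2}dt+\frac2\pi e^{-0.84\lambda}\le\frac{0.177+0.003}{\sqrt\lambda}.$$

Thus $\rho(\lambda)/\sqrt\lambda\le0.4607+0.082/\lambda<0.4714$. □

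Call $K$ triangular if the region under its graph is a triangle.

**THEOREM 1.** *If $K$ is triangular, then for every density $f$ on $\mathbb R$ and all $n$, $h$ and $x$,*

$$E|\hat f_n(x)-f(x)|\le\Big(\frac{2k_2f(x)}{3nh}\Big)^{1/2}+\int K(u)|f(x-uh)-f(x)|\,du.\tag{2.4}$$

*In particular, for all $n$,*

$$\inf_hr(\hat f_n,\mathcal F)\le3\Big(\frac{A(\mathcal F)k_2}{6n}\Big)^{1/3}.$$

PROOF. Put $\xi_i=K((x-X_i)/h)/(nh)$ for an infinite sample. These variables are i.i.d. and nonnegative, so $k\mapsto E|\xi_1+\dots+\xi_k-f(x)|$ is convex. By Jensen's inequality, the left side of (2.4) does not decrease if the sample is replaced by a Poisson process with intensity $nf$.

Couple this process with one of constant intensity $nf(x)$, so that the unmatched points have intensity $n|f(y)-f(x)|$. The expected absolute change in the estimator is at most the last term of (2.4).

Let $L$ be the base length of the triangle, so that $k_2=4/(3L)$. The value of $K$ at a uniform point of its base is uniform on $[0,2/L]$. Under the constant intensity, the estimator is therefore distributed as $2S_N/(Lnh)$, with $\lambda=Lnhf(x)$. Lemma 1 gives (2.4). For the last assertion, integrate, use (2.1) and $\int f^{1/2}\le1$, and minimize in $h$. □

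The next two lemmas will be used for the lower bounds.

**LEMMA 2.** *Let $S$ have standard deviation $\sigma$ and be a sum of independent variables, each within $c$ of its mean. For every real $y$,*

$$\kappa\sigma-c\le E|S-y|\le|ES-y|+\kappa\sigma+c.$$

PROOF. Let $\xi_i$ be the centered summands. Goldstein (2010) proved that the $L_1$ Wasserstein distance between $S-ES$ and $N(0,\sigma^2)$ is at most $\sigma^{-2}\sum E|\xi_i|^3$, which is at most $c$. For standard normal $Z$, we have $\kappa\sigma\le E|b+\sigma Z|\le|b|+\kappa\sigma$. □

**LEMMA 3** [a case of the inequality of Sz.-Nagy (1941)]. *If $g$ is absolutely continuous on $[a,b]$, then*

$$\big||g(b)|^{3/2}-|g(a)|^{3/2}\big|\le\frac32\Big(\int_a^b|g|\int_a^bg'^2\Big)^{1/2}.$$

PROOF. Differentiate $|g|^{3/2}$ and apply the Cauchy–Schwarz inequality. □

**THEOREM 2.** *For every kernel $K$,*

$$\lim_{n\to\infty}n^{1/3}\inf_hr(\hat f_n,\mathcal F)=3\Big(\frac{A(\mathcal F)k_2}{2\pi}\Big)^{1/3}.$$

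PROOF. The right side is the minimum over $t>0$ of $tA(\mathcal F)+\kappa(k_2/t)^{1/2}$. For the upper bound, take $h=tn^{-1/3}$. Apply Lemma 2 with $c=\sup K/(nh)$, together with (2.1) and $\int\operatorname{var}\hat f_n\le k_2/(nh)$.

For the lower bound, pass to a subsequence on which $hn^{1/3}\to t\in[0,\infty]$. Suppose first that $0<t<\infty$. Fix a step density $f$ with jumps $d_j$ at points $x_j$, counting those at $0$ and $1$. Its bias is $\sum_jd_jD((x-x_j)/h)$ almost everywhere, where

$$D(z)=\int_{-\infty}^zK-1\{z\ge0\},\qquad\int_{-\infty}^0|D|=k_-,\qquad\int_0^\infty|D|=k_+.$$

The points of $[0,1]$ within $\sqrt h$ of a jump thus contribute $(A(f)+o(1))h$ to the integrated absolute bias. On the remaining points, use Lemma 2, the convergence $nh\operatorname{var}\hat f_n(x)\to k_2f(x)$, and Fatou's lemma. The lower limit of $n^{1/3}$ times the risk at $f$ is then at least

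$$tA(f)+\kappa(k_2/t)^{1/2}\int f^{1/2}.$$

The step densities described after (2.2) finish this case.

In the other two cases, $n^{1/3}$ times the risk at the uniform density tends to infinity. If $t=\infty$, this holds because the expected mass of $\hat f_n$ outside $[0,1]$ is $\int K(u)\min(1,h|u|)\,du$. If $t=0$, fix $x\in(0,1)$ and let $\sigma^2=\operatorname{var}\hat f_n(x)\sim k_2/(nh)$. The fourth central moment is at most $3\sigma^4+c^2\sigma^2$, so Hölder's inequality gives

$$E|\hat f_n(x)-1|\ge\tfrac12E|\hat f_n(x)-E\hat f_n(x)|\ge\frac{\sigma^2}{2(3\sigma^2+c^2)^{1/2}}.$$

This has order $(1+nh)^{-1/2}$, and Fatou's lemma applies again. □

Let $K_0(u)=(1-|u|)_+$, and let $K_*$ be the triangular density with base $[-2,1]$ and mode $0$.

**COROLLARY 1.** *On $M_B$, the smallest limit in Theorem 2 is $(4B/\pi)^{1/3}$, attained by $K_*$. On $V_B$, it is $((9B+6)/(2\pi))^{1/3}$, attained by $K_0$. With these respective kernels, for all $n$,*

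$$\inf_hr(\hat f_n,M_B)\le\Big(\frac{4B}{3n}\Big)^{1/3},\qquad\inf_hr(\hat f_n,V_B)\le\Big(\frac{3B+2}{2n}\Big)^{1/3}.$$

*These constants exceed the limits by the factor $(\pi/3)^{1/3}<1.016$.*

PROOF. Let $\alpha=\int_{-\infty}^0K$ and $\omega>0$. Apply Lemma 3 to $D$ on each half-line, and then the Cauchy–Schwarz inequality:

$$(k_-+\omega k_+)k_2\ge\frac49\big(\alpha^{3/2}+\sqrt\omega(1-\alpha)^{3/2}\big)^2\ge\frac{4\omega}{9(1+\omega)}.\tag{2.5}$$

For $\omega=2$, equality holds at $K_*$, which has $k_-=k_2=4/9$ and $k_+=1/9$. For $\omega=1$, equality holds at $K_0$. Finally, $A(V_B)\ge(1+3B/2)k_1$, with equality for symmetric kernels. Now apply Theorems 1 and 2. □

REMARK 1. By (2.5), the best limit on $M_B$ is $(6B/\pi)^{1/3}$ among one-sided kernels, attained by a left-sided right triangle. Among symmetric kernels it is $(4.5B/\pi)^{1/3}$. The ranking that Datta (1992, Remark 2) obtained from upper bounds thus holds for the optimal limiting risks, but both types lose to $K_*$. The optimality of $K_0$ among symmetric kernels for the uniform density goes back to Devroye and Györfi (1985, Chapter 5).

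REMARK 2. Let $f$ be any density on $\mathbb R$ with total variation $V<\infty$ on $\mathbb R$. Integrating (2.4) with $K=K_0$ gives, for all $n$,

$$\inf_hE\int_{\mathbb R}|\hat f_n-f|\le V^{1/3}\Big(\int f^{1/2}\Big)^{2/3}n^{-1/3}.$$

This is a scale invariant bound like Datta's Corollary 1. It needs neither monotonicity nor compact support.

## 3. The minimax risk of linear estimators

**THEOREM 3.** *For $\mathcal F=V_B$ with $B>0$, and for $\mathcal F=M_B$ with $B>1$,*

$$\lim_{n\to\infty}n^{1/3}R_n^L(\mathcal F)=(3C(\mathcal F)/\pi)^{1/3}.$$

We begin with a variational problem. A *profile* for $V_B$ is a pair $(p,s)$ with $p\equiv1$ and $s$ a constant in $(0,B)$. A profile for $M_B$ consists of a positive $C^1$ density $p$ on $[0,1]$ with $p(0)<B$, together with $s=-p'>0$. The functional $\int(ps)^{1/3}$ below is familiar from Groeneboom's (1985) analysis of the Grenander estimator.

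A *weight* $w$ takes positive values $w_j$ on finitely many intervals $I_j$ that partition $[0,1]$. Let $V_j(f)$ be the variation of $f$ in the interior of $I_j$, and put

$$V_w(f)=\sum_jw_jV_j(f),\qquad Q_w(f)=\frac23\int_0^1(f/w)^{1/2}+\frac13V_w(f).$$

**LEMMA 4.** *For every $\varepsilon>0$, there are a profile and a weight such that*

$$\int_0^1(ps)^{1/3}\ge C(\mathcal F)^{1/3}-\varepsilon,\qquad\sup_{f\in\mathcal F}Q_w(f)\le C(\mathcal F)^{1/3}+\varepsilon.$$

PROOF. For $V_B$, take $s$ near $B$ and $w\equiv B^{-2/3}$.

For $M_B$, the integral in (1.2) tends to infinity at both ends of the range of $\tau$. Choose a minimizer, and write $\ell(y)=1-\tau+\tau y$ and $\Lambda=\Lambda(B)$. The first order condition says that $\int_0^By\ell^{-3}=\int_0^By^2\ell^{-3}$. Combining these integrals with coefficients $1-\tau$ and $\tau$ shows that both equal $\Lambda$. Hence

$$\Lambda x=\int_{p(x)}^By\,\ell(y)^{-3}dy$$

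defines a decreasing density $p$ with $p(0)=B$ and $p(1)=0$. It satisfies $s=-p'=\Lambda\ell(p)^3/p$, so

$$\int(ps)^{1/3}=\Lambda^{1/3}\int\ell(p)=\Lambda^{1/3}.$$

To obtain profiles, use $(1-\eta)c_\eta p((1-\eta)x)+\eta$, where $c_\eta\le1$ is the normalizing constant. Letting $\eta\downarrow0$, Fatou's lemma gives the first assertion.

Next put $w_0=\Lambda^{-2/3}p/\ell(p)^2$. Then $w_0(1)=0$, and $w_0'=\Lambda^{1/3}(2\tau-\ell(p)/p)$ is integrable. For $f\in M_B$,

$$2(f/w_0)^{1/2}\le\Lambda^{1/3}\ell(p)(1+f/p),\qquad\int_{(0,1)}w_0|df|\le Bw_0(0)+\int w_0'f.$$

Adding gives

$$2\int(f/w_0)^{1/2}+\int_{(0,1)}w_0|df|\le(1+2\tau)\Lambda^{1/3}+Bw_0(0).$$

Equality holds at $f=p$, where the left side is $3\Lambda^{1/3}$. So the right side equals $3\Lambda^{1/3}$. Now take a small $\eta>0$ and a sufficiently fine partition, and set $w_j=\eta+\inf_{I_j}w_0$. □

The next lemma contains the lower bound. We place a fixed number of jumps at random locations. At a given point, a linear estimator incurs a large bias when a jump falls nearby, and its full stochastic error otherwise. Averaging over the locations makes the two costs add.

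**LEMMA 5.** *For every profile,*

$$\liminf n^{1/3}R_n^L(\mathcal F)\ge(3/\pi)^{1/3}\int_0^1(ps)^{1/3}.$$

PROOF. Fix $\eta\in(0,1)$. Let $I_j=((j-1)/m,j/m]$ and $d_j=\int_{I_j}s$, for $1\le j\le m$. Put $e_j=-1$ for $M_B$ and $e_j=(-1)^j$ for $V_B$. Given points $U_j\in I_j$, define

$$g_U(x)=p(0)+\sum_je_jd_j1\{x>U_j\},\qquad z_U=\int_0^1g_U,\qquad f_U=g_U/z_U.$$

Uniformly in $U$, $\sup|g_U-p|=O(1/m)$. Fix $m$ so large that, for every $U$,

$$f_U\in\mathcal F,\qquad f_U\ge(1-\eta)p,\qquad md_j/z_U\ge(1-\eta)s\ \text{ on }I_j.\tag{3.1}$$

Divide $[0,1]$ into cells of length $\delta=1/(m\lceil\sqrt n\rceil)$. Let the $U_j$ be independent, with $U_j$ uniform on the cell endpoints in $I_j$. Each endpoint has probability $m\delta$.

Consider an estimator (1.1). Write $r_U(x)=E_{f_U}|f_n(x)-f_U(x)|$, and let $\bar r(x)$ be its average over $U$. Every $f_U$ is constant on cells. By Jensen's inequality, conditionally on the cells containing the observations, we may assume that $k(x,\cdot)$ is constant on cells too.

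Fix an irrational $x\in I_j$. Let $W$ be the smallest closed interval made of cells that contains $[x-n^{-1/4},x+n^{-1/4}]$. For large $n$ we have $W\subset I_j$, and $P(U_j\in W)\to0$. Define

$$G_c(u)=c+\int_0^uk(x,y)\,dy,\quad\beta=\min_c\int_W|G_c(u)-1\{u\ge x\}|\,du,\quad q=\int_Wk(x,y)^2dy.$$

*The contribution of $U_j\in W$.* Hold the other jumps fixed. As a function of $U_j=u$, the bias at $x$ equals

$$-\frac{e_jd_j}{z_U}\big(G_c(u)-1\{u\ge x\}\big),$$

where $c$ does not depend on $u$. The function $G_c(u)-1\{u\ge x\}$ agrees with its linear interpolant on every cell except the one containing $x$, where they differ by at most $1$. By convexity of the absolute value, summing over the cell endpoints in $W$ gives

$$\delta\sum_u|G_c(u)-1\{u\ge x\}|\ge\beta-\delta.$$

By (3.1), the event $U_j\in W$ therefore contributes at least $(1-\eta)s(x)(\beta-\delta)$ to $\bar r(x)$.

*The contribution of $U_j\notin W$.* Let $\mu_U$ and $\sigma_U^2$ be the mean and variance of $f_n(x)$, so that

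$$n\sigma_U^2=\int(k(x,y)-\mu_U)^2f_U(y)\,dy.$$

Since $k(x,\cdot)$ is constant on cells, each centered summand of $f_n(x)$ is bounded by $\sigma_U(n\delta\min f_U)^{-1/2}$. As $n\delta\to\infty$, Lemma 2 gives $r_U(x)\ge(\kappa-o(1))\sigma_U$, uniformly in $k$ and $U$. Furthermore,

$$q^{1/2}\le\big(n/\inf\nolimits_Wf_U\big)^{1/2}\sigma_U+|\mu_U|,\qquad|\mu_U|\le B+1+r_U(x).$$

It follows that, uniformly in $U$,

$$r_U(x)\ge(\kappa-o(1))\big((1-\eta)p(x)q/n\big)^{1/2}-O(n^{-1/2}).$$

Adding the contributions of the two events yields

$$\bar r(x)\ge(1-\eta)s(x)\beta+(\kappa-o(1))\big((1-\eta)p(x)q/n\big)^{1/2}-O(n^{-1/2}).\tag{3.2}$$

*The relation between $\beta$ and $q$.* It suffices to consider subsequences on which $n^{1/3}\bar r(x)$ is bounded. There (3.2) gives $\beta=O(n^{-1/3})$. Let $G=G_c$ attain the minimum defining $\beta$. On each side of $x$, there is a point of $W$ where $|G(u)-1\{u\ge x\}|\le\beta n^{1/4}=o(1)$. Apply Lemma 3 to $G$ on the left of $x$ and to $1-G$ on the right. By the Cauchy–Schwarz inequality,

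$$\tfrac32(\beta q)^{1/2}\ge|G(x)|^{3/2}+|1-G(x)|^{3/2}-o(1)\ge2^{-1/2}-o(1).$$

Thus $\beta q\ge2/9-o(1)$. Using $a+b\ge3(ab^2/4)^{1/3}$ in (3.2), we obtain

$$\liminf n^{1/3}\bar r(x)\ge(1-\eta)^{2/3}\big(3p(x)s(x)/\pi\big)^{1/3}.$$

Since $r(f_n,\mathcal F)\ge\int\bar r$, the result follows from Fatou's lemma on letting $\eta\downarrow0$. □

For the upper bound, fix a weight $w$ and $t>0$. Put

$$h(x)=tw(x)n^{-1/3},\qquad\sigma(x)^2=\frac{2}{3nh(x)}.$$

On each interval $I_j$ of the weight, let $f_{n,t}$ be the kernel estimator with kernel $K_0$ and bandwidth $h$, computed from the observations in $I_j$ and their reflections in both endpoints of $I_j$. The normalization remains $1/(nh)$, and $n$ is taken large enough that $h\le|I_j|$. This estimator is linear. Let $b_t=Ef_{n,t}-f$ and $b_0=0$.

Let $(Z,Z')$ be centered normal with variances $1$ and $4$ and covariance $11/8$.

**LEMMA 6.** (a) *For $0\le t'\le t$,*

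$$\int_0^1|b_t-b_{t'}|\le\tfrac13(t-t')n^{-1/3}V_w(f).$$

(b) *Let $\Delta(x)$ be the $L_1$ Wasserstein distance between the centered pair $(f_{n,t}(x),f_{n,t/4}(x))$ and $\sigma(x)f(x)^{1/2}(Z,Z')$. Then $\int_0^1\Delta=o(n^{-1/3})$, uniformly over $\mathcal F$.*

PROOF. Extend $f$ from the interior of $I_j$ by repeated reflection to a function $f^e$ of period $2|I_j|$, with variation $2V_j(f)$ per period. On $I_j$, we have $Ef_{n,t}(x)=\int K_0(u)f^e(x-uh)\,du$. Over one period,

$$\int|f^e(x-uh)-f^e(x-uh')|\,dx\le2|u|\,|h-h'|\,V_j(f).$$

Integrate against $K_0$, for which $k_1=1/3$. The convolutions are symmetric about the endpoints of $I_j$, so their $L_1$ distance on $I_j$ is half that on a period. This proves (a).

Call $x\in I_j$ regular if $[x-h,x+h]$ lies in the interior of $I_j$ and $f$ has variation at most $n^{-1/6}$ there. The other points have measure $O(n^{-1/6})$, and at those points $\Delta=O(n^{-1/3})$ by the variance bound.

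Write $K_{0,h}=h^{-1}K_0(\cdot/h)$. Then

$$\int K_{0,h}^2=\frac2{3h},\qquad\int K_{0,h/4}^2=\frac8{3h},\qquad\int K_{0,h}K_{0,h/4}=\frac{11}{12h}.$$

At regular points, the centered pair divided by $\sigma(x)$ therefore has the covariance matrix of $f(x)^{1/2}(Z,Z')$, up to a uniform $o(1)$. Its summands tend to zero uniformly. Along any sequence of densities and regular points for which $f(x)$ converges, Lindeberg's theorem and the bounded second moments give $\Delta/\sigma\to0$. Since $f(x)\le B+1$, the convergence is uniform. □

PROOF OF THEOREM 3. Lemmas 4 and 5 give the lower bound. By Lemma 6, uniformly over $\mathcal F$,

$$n^{1/3}E\int_0^1|f_{n,t}-f|\le\kappa\Big(\frac2{3t}\Big)^{1/2}\int_0^1(f/w)^{1/2}+\frac t3V_w(f)+o(1).$$

For $t=(3/\pi)^{1/3}$, the right side equals $tQ_w(f)+o(1)$. Lemma 4 completes the proof. □

REMARK 3. On $V_B$ the weight is constant. Hence the triangular kernel estimator, reflected at $0$ and $1$ and with $h=(3/(\pi nB^2))^{1/3}$, is asymptotically minimax among all linear estimators.

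REMARK 4. For every $\tau\in(0,1)$,

$$\log B\le\Lambda(B)\le\tau^{-2}\log\big(1+\tau B/(1-\tau)\big).$$

The lower bound uses $\ell(y)\le y$ for $y\ge1$, and the upper bound uses $\tau y\le1-\tau+\tau y$. Hence $\Lambda(B)\le4\log(1+B)$, and $\Lambda(B)\sim\log B$ as $B\to\infty$. The best linear estimators thus replace Birgé's leading constant $1.89$ by a number below $1.57$ for every $B$. This number tends to $0.9847\ldots$ as $B\to\infty$.

## 4. Bounds for nonlinear estimators

The densities in Lemma 5 have jumps that are large compared with the noise. Such jumps can be detected by comparing two bandwidths, in the spirit of Lepski (1990). With the notation of Lemma 6, define

$$\tilde f_n=\operatorname{med}\big\{f_{n,t},\ f_{n,t/4}-4\sigma f_{n,t}^{1/2},\ f_{n,t/4}+4\sigma f_{n,t}^{1/2}\big\},\tag{4.1}$$

where med denotes the median of three numbers. The next lemma shows that the resulting gain is uniform over all sizes of the bias.

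**LEMMA 7.** *For all real $b,b'$ and all $y\ge0$,*

$$E\big|\operatorname{med}\{b+yZ,\ b'+y(Z'-4),\ b'+y(Z'+4)\}\big|\le0.8319\,y+\tfrac23|b-b'|+|b'|.$$

PROOF. The case $y=0$ is immediate. By translation, scaling and symmetry, assume that $b'=0$, $y=1$ and $b\ge0$. Let $M$ be the median, and put $L(z)=E(Z-z)_+$. The variable $D=Z-Z'$ is $N(0,9/4)$, and

$$M=b+Z-T(b+D),\qquad T(z)=(z-4)_+-(-z-4)_+.$$

Since $|M|=M+2(-M)_+$ and $M\ge\min(b+Z,Z'+4)$,

$$E|M|\le E|b+Z|-ET(b+D)+4L(2).$$

Now $\kappa+4L(2)<0.8319$, so it suffices to prove

$$E|b+Z|-ET(b+D)\le\kappa+2b/3.\tag{4.2}$$

As $T$ is odd and nondecreasing, $ET(b+D)\ge0$. Also $E|2.3+Z|<2.3074<\kappa+4.6/3$. Convexity of $b\mapsto E|b+Z|$ gives (4.2) on $[0,2.3]$.

For $b\ge2.3$, we have $E|b+Z|\le b+0.0074$. Let $\Omega$ be the event that $D$ exceeds its $2/3$ quantile. Then $E(D1_\Omega)>0.5453$, and

$$ET(b+D)\ge E\{(b+D-4)1_\Omega\}-1.5L(4.2)\ge(b-4)/3+0.5452.$$

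The left side of (4.2) is therefore at most $2b/3+0.7956$, and $0.7956<\kappa$. □

**THEOREM 4.** *For $\mathcal F=V_B$ with $B>0$, and for $\mathcal F=M_B$ with $B>1$,*

$$\limsup n^{1/3}R_n(\mathcal F)\le0.92\,C(\mathcal F)^{1/3}.$$

*Hence no sequence of linear estimators is asymptotically minimax on either class.*

PROOF. The median is 1-Lipschitz for the maximum norm. Replacing $f_{n,t}^{1/2}$ by $f^{1/2}$ in (4.1) changes the risk by at most

$$4\sup\sigma\,\Big(E\int_0^1|f_{n,t}-f|\Big)^{1/2}=o(n^{-1/3}).$$

Apply Lemma 6(b), then Lemma 7 with $b=b_t(x)$, $b'=b_{t/4}(x)$ and $y=\sigma(x)f(x)^{1/2}$, and finally Lemma 6(a). Uniformly over $\mathcal F$,

$$n^{1/3}E\int_0^1|\tilde f_n-f|\le0.8319\Big(\frac2{3t}\Big)^{1/2}\int_0^1(f/w)^{1/2}+\Big(\frac t6+\frac t{12}\Big)V_w(f)+o(1).$$

For $t=4(0.92)/3$, this is at most $0.92\,Q_w(f)+o(1)$. Now use Lemma 4 and Theorem 3. □

The last theorem limits any further gain on $V_B$. Its prior is a discrete version of the Gaussian prior of Pinsker (1980), used here with a constraint on the mean absolute increment.

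**THEOREM 5.** *For every $B>0$,*

$$\liminf n^{1/3}R_n(V_B)\ge2^{1/6}\pi^{-1/3}(1-4/\pi^2)^{1/2}B^{1/3}>0.591\,B^{1/3}.$$

PROOF. For a prior on $\theta\in\mathbb R^N$, let $b$ be the Bayes $\ell_1$ risk for an observation with law $N(\theta,I)$. Put

$$v=E\Big(|\theta_1|+\sum_{i<N}|\theta_{i+1}-\theta_i|+|\theta_N|\Big).$$

We first show that, for a prior supported in a cube $[-M,M]^N$ and having $v>0$,

$$\liminf n^{1/3}R_n(V_B)\ge b\,(N^2v)^{-1/3}B^{1/3}.\tag{4.3}$$

Fix $s\in(0,B)$, and set $a=(Ns/(nv))^{1/3}$ and $\delta=1/(na^2)$, so that $av=N\delta s$. Place $J=\lfloor1/(N\delta)\rfloor$ consecutive blocks in $[0,1]$, each made of $N$ cells of length $\delta$. Draw $\theta^{(1)},\dots,\theta^{(J)}$ independently from the prior. Let $g=1+a\theta_i^{(j)}$ on cell $i$ of block $j$, and $g=1$ on the rest of $[0,1]$.

Then $z=\int g$ lies within $Ma$ of $1$. The variation of $g$ is bounded by a sum of $J$ independent terms of size $O(a)$, with total mean at most $s$. By Hoeffding's inequality, $g/z\in V_B$ except with probability $O(e^{-cn^{1/3}})$, for some $c>0$.

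Observe a Poisson process of intensity $n'g$, where $n'=(n+n^{3/4})/(1-Ma)$, and let $\nu$ be its number of points. Then $P(\nu<n)$ and $E|\nu/n'-z|$ are both $O(n^{-1/2})$. Take any density estimator, truncated to $[0,B+1]$. Apply it to $n$ randomly chosen points and multiply by $\nu/n'$, returning zero if $\nu<n$. This shows that the Bayes $L_1$ risk for $g$ is at most

$$(1+Ma)R_n(V_B)+O(n^{-1/2}).$$

On the other hand, the blocks are independent and the cell counts are sufficient. In one block, the counts are independent Poisson variables with means $\mu(1+a\theta_i)$, where $\mu=n'\delta\to\infty$ and $a\sqrt\mu\to1$. Add independent uniform $(-1/2,1/2)$ variables, which loses no information, then subtract $\mu$ and divide by $\sqrt\mu$. By Stirling's formula and Scheffé's lemma, the resulting law converges to $N(\theta,I)$ in total variation, uniformly on the cube. Estimates of $\theta$ may be restricted to the cube, so the loss is bounded. The Bayes risk for $g$ is therefore

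$$J\delta a(b+o(1))=\big(b(N^2v)^{-1/3}s^{1/3}+o(1)\big)n^{-1/3}.$$

Letting $s\uparrow B$ proves (4.3).

Inequality (4.3) extends to Gaussian priors. Replace $\theta$ by zero when $\|\theta\|_\infty>M$. This does not increase $v$, and it lowers $b$ by at most $E\{(NM+\|\theta\|_1)1(\|\theta\|_\infty>M)\}$, which tends to zero as $M\to\infty$.

Finally, take the centered Gaussian prior whose covariance is circulant with eigenvalues

$$\lambda_0=0,\qquad\lambda_l=\frac{\pi}{2\sin(\pi l/N)}-1,\quad1\le l<N.$$

As $N\to\infty$, the posterior variance of each coordinate and the prior variance of each increment are, respectively,

$$\frac1N\sum_l\frac{\lambda_l}{1+\lambda_l}\to1-\frac4{\pi^2},\qquad\frac1N\sum_l4\lambda_l\sin^2\frac{\pi l}N\to2.$$

Also $\operatorname{var}\theta_1=O(\log N)$. Hence $b/N\to\kappa(1-4/\pi^2)^{1/2}$ and $v/N\to\kappa\sqrt2$. Substitution in (4.3) gives the theorem. □

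REMARK 5. By Theorems 3–5, for every $B>0$ all limit points of $R_n(V_B)/R_n^L(V_B)$ lie in $[0.60,0.935]$. In the limit, the maximal risk of the kernel estimator of Remark 3 can therefore be reduced by at least 6.5% and by at most 40%.
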